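\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Trelax}{T_{\mathrm{relax}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Classification of Spin Systems by Relaxation Time\\ on Arbitrary Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Glauber dynamics for a spin system on a finite tree, with free boundary and no restriction on the degrees. For independent sets, Efthymiou, Hayes, \v{S}tefankovi\v{c} and Vigoda (2023) proved that the relaxation time is $O(n)$ on every $n$-vertex tree when the fugacity is below an absolute constant. For proper colorings, and for the Ising model without a field, it is exponential already on stars. We ask which spin systems behave like independent sets.

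We answer this for every fixed system with finitely many spins and a symmetric pair interaction, with hard constraints allowed. The worst-case relaxation time is either polynomial or at least exponential. The second case occurs exactly when the root of some tree has two locally stable spins. The relaxation time is $O(n)$ if and only if there is no such tree and non-reconstruction holds at an exponential rate, uniformly over trees. We make the dichotomy explicit for two-spin systems and for $H$-colorings. For the Ising model with coupling $J>0$ and field $h$, the worst-case relaxation time is linear when $|h|\ge J$ and exponential otherwise. For general systems with rational weights, we show that no algorithm can distinguish the linear case from the exponential one.
\end{abstract}

\section{Introduction}

This paper asks for which spin systems the Glauber dynamics converges quickly on \emph{all} trees. A spin system consists of a finite set $Q$ of spins, a symmetric matrix $A\in\R_{\ge0}^{Q\times Q}$ with no zero row, and activities $\lambda_a>0$ for $a\in Q$. Its Gibbs distribution on a finite tree $T=(V,E)$ is
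\[
\mu(\sigma)\propto\prod_{v\in V}\lambda_{\sigma_v}\prod_{uv\in E}A_{\sigma_u\sigma_v},\qquad \sigma\in Q^V .
\]
The hard-core model of independent sets has $Q=\{0,1\}$, $A_{ab}=1-ab$ and activities $(1,\lambda)$. Spins with equal rows of $A$ can be merged (see Section~\ref{sec:prelim}), so we assume that the rows are distinct and that $|Q|\ge2$.

A step of the Glauber dynamics picks a uniformly random vertex and resamples its spin from $\mu$, given all other spins. The relaxation time is the inverse of the spectral gap, and is infinite if the chain is reducible. We write $\Trelax(n)$ for the largest relaxation time on a tree with at most $n$ vertices. The spin system is fixed throughout. Constants may depend on it, but never on the tree.

Efthymiou, Hayes, \v{S}tefankovi\v{c} and Vigoda~\cite{EHSV} proved that $\Trelax(n)=O(n)$ for the hard-core model with $\lambda\le1.3$. Chen, Yang, Yin and Zhang~\cite{CYYZ} extended this to $\lambda<e^2$. For many other models such a bound fails badly. In the zero-field Ising model, for example, the leaves of a large star hold its center in place for exponentially long, at any finite temperature. We show that two conditions account for the difference.

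The first condition concerns a single vertex. Let $T$ be a tree with at least one edge and with root $r$. The \emph{drift} from spin $a$ to spin $b$ is
\[
D_T(a,b)=\E\Big[\sum_{u\sim r}\log\frac{A_{b\sigma_u}}{A_{a\sigma_u}}\ \Big|\ \sigma_r=a\Big]\in[-\infty,\infty).
\]
We call $a$ a \emph{trap} of $T$ if $D_T(a,b)<0$ for all $b\neq a$. In words, when the root has spin $a$, its neighbors on average prefer $a$ to each alternative. The spin system is \emph{bistable} if some rooted tree has at least two traps.

The second condition concerns long distances. Let $\xi$ be the configuration at distance $\ell$ from the root, and let
\[
R(\ell)=\sup_T\ \E\,\big\|\mu(\sigma_r\in\cdot\mid\xi)-\mu(\sigma_r\in\cdot)\big\|_{\rm TV},
\]
where $T$ ranges over all finite rooted trees. The system has \emph{uniform non-reconstruction} if $R(\ell)=e^{-\Omega(\ell)}$.

Our main result is the following classification.

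\begin{theorem}\label{thm:main}
For every spin system the following hold.
\begin{enumerate}[(a)]
\item If the system is bistable, then $\Trelax(n)\ge e^{\Omega(n)}$.
\item If the system is not bistable, then $\Trelax(n)\le n^{O(1)}$.
\item $\Trelax(n)=O(n)$ if and only if the system is not bistable and has uniform non-reconstruction.
\end{enumerate}
\end{theorem}

The authors of~\cite{EHSV} expected their theorem to be connected with reconstruction. The hard-core model is never bistable, so part (c) makes this connection an equivalence at every fugacity. That model also shows that a polynomial relaxation time need not be linear, by the lower bound of Restrepo, \v{S}tefankovi\v{c}, Vera, Vigoda and Yang~\cite{RSVVY} for large $\lambda$.

For the standard families, bistability can be determined exactly.

\begin{corollary}\label{cor:two}
Let $A=\left(\begin{smallmatrix}\beta&1\\1&\gamma\end{smallmatrix}\right)$, with activities $(1,\lambda)$. Then $\Trelax(n)\ge e^{\Omega(n)}$ if $\beta,\gamma<1$, or if
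\[
\beta,\gamma>1\qquad\text{and}\qquad\frac{\log\beta}{\gamma\log\gamma}<\lambda<\frac{\beta\log\beta}{\log\gamma}.
\]
In all other cases $\Trelax(n)\le n^{O(1)}$.
\end{corollary}

\begin{corollary}\label{cor:ising}
Consider the Ising model $\mu(\sigma)\propto\exp(J\sum_{uv\in E}\sigma_u\sigma_v+h\sum_v\sigma_v)$ on $\{\pm1\}^V$, with $J>0$. If $|h|\ge J$, then $\Trelax(n)=O(n)$. If $|h|<J$, then $\Trelax(n)\ge e^{\Omega(n)}$.
\end{corollary}

The proof shows that this model has uniform non-reconstruction for every $h\ne0$. Hence neither condition in Theorem~\ref{thm:main}(c) implies the other.

\begin{corollary}\label{cor:H}
Let $A$ be the adjacency matrix of a graph $H$, with loops allowed and no isolated vertices. If some vertex of $H$ is adjacent to all vertices, itself included, then $\Trelax(n)\le n^{O(1)}$ for all activities. If moreover its activity exceeds the sum of the other activities, then $\Trelax(n)=O(n)$. If there is no such vertex, then $\Trelax(n)\ge e^{\Omega(n)}$ for all activities.
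\end{corollary}

The definition of bistability quantifies over all trees, and these corollaries suggest that a finite test might replace it. This is not possible.

\begin{theorem}\label{thm:undec}
No algorithm, given a spin system with rational $A$ and rational activities, decides whether $\Trelax(n)=O(n)$ or $\Trelax(n)\ge e^{\Omega(n)}$. This holds even under the promise that one of the two is true and that the dynamics is irreducible on every tree.
\end{theorem}

Earlier general results on trees assume bounded degree. In that setting Berger, Kenyon, Mossel and Peres~\cite{BKMP} proved polynomial bounds, and showed that linear relaxation time forces non-reconstruction. Their argument for the latter uses the bounded speed at which the dynamics spreads information. On complete regular trees, Martinelli, Sinclair and Weitz~\cite{MSW} derived linear relaxation time from decay of correlations in $L^2$. On the same trees, Sly and Zhang~\cite{SZ} derived $O(n\log n)$ mixing from non-reconstruction, a strict Kesten--Stigum inequality and a connectivity condition. These are the closest predecessors of Theorem~\ref{thm:main}(c). Without a degree bound, Eppstein and Frishberg~\cite{EF} and Chen~\cite{Chen} proved polynomial mixing for the hard-core model at all fugacities, even on graphs of bounded treewidth. For colorings, the exponents in those papers and in Lucier, Molloy and Peres~\cite{LMP} grow with the degree.

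Undecidability of spectral gaps and of rapid mixing is known for quantum lattice systems; see Cubitt, P\'erez-Garc\'ia and Wolf~\cite{CPW}, D\"unnweber, Cirac, Styliaris and Trivedi~\cite{DCST}, and Lin~\cite{Lin}. Theorem~\ref{thm:undec} concerns a classical reversible chain on trees, where all marginals are easy to compute.

We use several ideas from this literature. Part (b) follows the separator recursion of~\cite{Chen}, keeping the number of boundary vertices bounded as in~\cite{LMP}. Part (c) uses the level-by-level decomposition of~\cite{MSW}. That method ends by comparing blocks of constant depth with single sites, and this step breaks down for us. Even if the system is not bistable, such a block can be exponentially slow under a bad boundary condition. As in~\cite{SZ}, we turn to typical boundary conditions. Since the degrees are unbounded, however, a typical boundary may still contain many slow regions. Our main technical result, Lemma~\ref{lem:frozen}, shows that the \emph{root} of the block relaxes nonetheless, up to an arbitrarily small error in $L^2$.

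Section~\ref{sec:prelim} fixes notation. Parts (a) and (b) of Theorem~\ref{thm:main} are proved in Section~\ref{sec:traps}, and part (c) in Section~\ref{sec:linear}. We prove Theorem~\ref{thm:undec} in Section~\ref{sec:undec} and the corollaries in Section~\ref{sec:cor}.

\begin{remark}
Parts (a) and (b) also hold for the mixing time, since every feasible configuration has probability $e^{-O(n)}$. Part (c) concerns the relaxation time only; we do not claim an $O(n\log n)$ mixing time.
\end{remark}

\section{Preliminaries}\label{sec:prelim}

\subsection{Standard Definitions}

We write $\E$, $\Var$ and $\|\cdot\|$ for the mean, variance and $L^2$ norm under $\mu$. The letters $c,C$ denote positive constants that depend only on the spin system and may change from line to line. The \emph{local variance} of $f$ at $v$ is $\cE_v(f)=\E[\Var(f\mid\sigma_{V\setminus v})]$. The \emph{tensorization constant} of $\mu$ is the least $K$ such that
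\[
\Var(f)\le K\sum_{v\in V}\cE_v(f)\qquad\text{for all }f .
\]
The transition matrix of the dynamics is an average of orthogonal projections, so the relaxation time equals $K|V|$.

Suppose that we merge spins with equal rows, adding their activities. Given the merged configuration, the original spins are independent. Hence merging changes $K$ by at most $1$, and it does not change $R(\ell)$ for $\ell\ge1$. If only one spin remains, then $\mu$ was a product measure.

Write $(a,\tau)$ for the configuration with spin $a$ at $v$ and $\tau$ elsewhere. For any spins $a\neq b$,
\begin{equation}\label{eq:overlap}
\cE_v(f)\ge\frac12\sum_\tau\min\{\mu(a,\tau),\mu(b,\tau)\}\,\big(f(a,\tau)-f(b,\tau)\big)^2 .
\end{equation}

Random variables $X,Y$ have \emph{maximal correlation} at most $\rho$ if $\Var(\E[\phi(X)\mid Y])\le\rho^2\Var(\phi(X))$ for all $\phi$. This condition is symmetric in $X$ and $Y$. Since orthogonal projections satisfy $\|P+P'\|\le1+\|PP'\|$, it implies
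\begin{equation}\label{eq:twoblock}
(1-\rho)\Var(f)\le\E[\Var(f\mid X)]+\E[\Var(f\mid Y)] .
\end{equation}

\subsection{Pinned and Planted Trees}

A \emph{pin} with spin $x$ at a vertex $v$ multiplies the weight of $\sigma$ by $A_{x\sigma_v}$. It models an extra neighbor of $v$ whose spin is fixed. We only consider sets of pins that leave some configuration with positive weight. The \emph{branches} at $v$ are the components of $T-v$. Given $\sigma_v$ they are independent, and each acquires one new pin.

A \emph{planted tree} is a rooted tree with at most one pin, located at the root $r$. Level $k$ is the set of vertices of depth $k$, and $T_v$ is the subtree consisting of $v$ and its descendants. Given the spins outside $T_v$, the subtree $T_v$ is again a planted tree. We put $w_a=\mu(\sigma_r=a)$, and write $\PP_a,\E_a,\Var_a$ for conditioning on $\sigma_r=a$. With $\xi$ the configuration on level $\ell$, we put
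\[
L_a(\xi)=\mu(\sigma_r=a,\ \xi),\qquad L=\sum_aL_a,\qquad p_a=L_a/L .
\]
Sums over root spins omit those with $w_a=0$.

\subsection{Decomposition of Variance}

A function on a product space has an orthogonal Hoeffding decomposition $F=\sum_SF_S$. Here $F_S$ depends only on the coordinates in $S$ and has mean zero in each of them. The expected variances in the individual coordinates sum to $\sum_S|S|\,\|F_S\|^2\ge\Var(F)$, which is the Efron--Stein inequality. A conditional expectation that acts within one coordinate commutes with $F\mapsto F_S$.

On a planted tree, let $\Pi_k$ be the conditional expectation given levels $0,\dots,k$, and let $\Pi_{-1}=\E$. Following~\cite{MSW}, define
\[
\Gamma_v(f)=\E\Big[\Var\big(\E[f\mid\sigma_{V\setminus T_v},\sigma_v]\ \big|\ \sigma_{V\setminus T_v}\big)\Big].
\]
Given the levels above $k$, the subtrees rooted at level $k$ are independent. The Efron--Stein and Jensen inequalities therefore bound $\|\Pi_kf-\Pi_{k-1}f\|^2$ by the sum of $\Gamma_v(f)$ over level $k$. Summing over $k$ gives
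\begin{equation}\label{eq:levels}
\Var(\Pi_\ell f)\le\sum_{\mathrm{depth}(v)\le\ell}\Gamma_v(f),\qquad\text{and in particular}\qquad\Var(f)\le\sum_{v\in V}\Gamma_v(f).
\end{equation}

\section{Traps and Polynomial Relaxation}\label{sec:traps}

In this section we prove the first two parts of Theorem~\ref{thm:main}. The lower bound comes from gluing together many copies of a tree with two traps.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $T$ have two traps, and let $T_k$ consist of $k$ copies of $T$ with their roots identified. One of the two traps, say $a$, has $w_a\le1/2$ in $T_k$.

For $b\ne a$, let $Y_b=\prod_{u\sim r}A_{b\sigma_u}/A_{a\sigma_u}$, computed in one copy of $T$. Since $\E_a\log Y_b<0$, there is a $t\in(0,1)$ with $\E_aY_b^t<1$ for all $b\neq a$. The copies are independent under $\PP_a$, and $\min\{1,y\}\le y^t$. Hence in $T_k$
\[
\E_a\big[\mu(\sigma_r\ne a\mid\sigma_{V\setminus r})\big]\le\sum_{b\ne a}(\lambda_b/\lambda_a)^t\,(\E_aY_b^t)^k\le Ce^{-ck}.
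\]
The indicator $f$ of $\{\sigma_r=a\}$ thus has $\sum_v\cE_v(f)=\cE_r(f)\le Ce^{-ck}w_a$, while $\Var(f)\ge w_a/2$. The tree $T_k$ has $O(k)$ vertices, which completes the proof.
\end{proof}

All of our upper bounds in Theorem~\ref{thm:main} rest on the following lemma. It says that, without bistability, no vertex can be held in place by its neighbors.

\begin{lemma}\label{lem:escape}
Suppose that the system is not bistable. There are $c>0$ and $\rho\in(0,1)$ with the following property. Take any tree with at most three pins and any vertex $r$, and put $w_a=\mu(\sigma_r=a)$. Then there are a spin $z$ and a map $a\mapsto a^+$ on $Q\setminus\{z\}$, whose iterates lead from every spin to $z$, such that:
\begin{enumerate}[(i)]
\item $A_{ax}>0$ implies $A_{a^+x}>0$, and $A_{zx}>0$ for all $x$;
\item $w_{a^+}\ge cw_a$ and $w_z\ge c$;
\item $\sigma_r$ and $\sigma_{V\setminus r}$ have maximal correlation at most $\rho$;
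\item if the tree is planted with root $r$ and $w_a>0$, then $\E_a\sum_{u\sim r}\log(A_{a^+\sigma_u}/A_{a\sigma_u})\ge0$.
\end{enumerate}
\end{lemma}

We first deduce the polynomial bound, and then return to the lemma.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $K_j(n)$ be the largest tensorization constant of a tree with at most $n$ vertices and at most $j$ pins, or $1$ if that is larger. Consider a tree with at most three pins and any vertex $r$. By \eqref{eq:twoblock} and Lemma~\ref{lem:escape}(iii),
\[
(1-\rho)\Var(f)\le\cE_r(f)+\E[\Var(f\mid\sigma_r)] .
\]
By the Efron--Stein inequality, the last term splits over the branches at $r$.

If there are at most two pins, choose $r$ so that every branch has at most $n/2$ vertices. This gives $K_2(n)\le K_3(n/2)/(1-\rho)$. If there are three pins, let $r$ be the median of their three locations. Each branch then contains at most one of the old pins, so $K_3(n)\le K_2(n)/(1-\rho)$. Hence $K_2(n)\le(1-\rho)^{-2}K_2(n/2)$, and $K_2(n)=n^{O(1)}$.
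\end{proof}

The proof of Lemma~\ref{lem:escape} needs a fact about sums with nonnegative mean. We allow side information in it, for use in the next section.

\begin{lemma}\label{lem:sum}
For all $B>0$, $\rho\in[0,1)$ and $\eps>0$ there is a $\delta>0$ such that the following holds. Let $(X_i,\xi_i)$ be finitely many independent pairs with $|X_i|\le B$ and $\Var(\E[X_i\mid\xi_i])\le\rho^2\Var(X_i)$. Put $S=\sum_iX_i$ and $\xi=(\xi_i)_i$, and suppose that $\E S\ge0$. Then, with probability at least $1-\eps$,
\[
\E\big[\min\{1,e^S\}\mid\xi\big]\ge\delta .
\]
\end{lemma}

\begin{proof}
Let $s^2=\Var(S)$, $M=\E[S\mid\xi]$ and $W=\Var(S\mid\xi)$. The variable $W$ is a sum of independent terms in $[0,B^2]$, and $(1-\rho^2)s^2\le\E W\le s^2$. Hence $\Var(W)\le B^2s^2$. Also $\Var(M)\le s^2$. If $s\ge s_0$ for a large $s_0=s_0(B,\rho,\eps)$, then Chebyshev's inequality gives, with probability at least $1-\eps$,
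\[
W\ge(1-\rho^2)s^2/2\qquad\text{and}\qquad M\ge-s\sqrt{2/\eps}.
\]
On this event $M/\sqrt W$ is bounded below in terms of $\rho$ and $\eps$. Given $\xi$ the $X_i$ are independent. By the Berry--Esseen theorem, the conditional distribution function of $(S-M)/\sqrt W$ is within $O(B/\sqrt W)$ of the standard normal one. After increasing $s_0$, we obtain a positive lower bound on $\PP(S\ge0\mid\xi)$.

If $s<s_0$, then $S^-=\max\{0,-S\}$ has mean at most $s_0$. By the Jensen and Markov inequalities, $\E[e^{-S^-}\mid\xi]\ge e^{-\E[S^-\mid\xi]}\ge e^{-s_0/\eps}$ with probability at least $1-\eps$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:escape}]
First consider a rooted tree $T'$ with no pins and at least one edge. For $u\sim r$, let $m_u$ be the marginal of $u$ in its own branch. It has full support, because $A$ is symmetric with no zero row. Put $\Phi(a)=\sum_{u\sim r}\log(Am_u)_a$. We claim that, for $a\ne b$,
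\begin{equation}\label{eq:phi}
D_{T'}(a,b)\ge0\quad\Longrightarrow\quad\Phi(b)>\Phi(a).
\end{equation}
A finite drift forces the support of row $a$ to lie in that of row $b$. Jensen's inequality gives $D_{T'}(a,b)\le\Phi(b)-\Phi(a)$, strictly unless the two rows are proportional. If they are proportional, then the drift is nonzero, since the rows are distinct. This proves \eqref{eq:phi}.

A maximizer $z$ of $\Phi$ is therefore a trap, and by assumption it is the only one. For $a\neq z$ choose $a^+\ne a$ with $D_{T'}(a,a^+)\ge0$. By \eqref{eq:phi} the iterates of this map lead to $z$. Supports grow along the way, so row $z$ is positive.

For the pinned tree in the statement, let $T'$ consist of $r$ and those branches that contain no pin. If there are no such branches, let $T'$ be a single edge. Take $z$ and $a\mapsto a^+$ from $T'$. This gives (i) and (iv).

Let $a\ne z$ and $w_a>0$. Let $S$ be the sum of $\log(A_{a^+\sigma_u}/A_{a\sigma_u})$ over the neighbors $u$ of $r$ whose branches contain no pin. Under $\PP_a$ its terms are independent and bounded, and $\E_aS\ge0$. The other neighbors and the pins at $r$ contribute at most three factors to $\mu(a^+,\tau)/\mu(a,\tau)$. By (i), this ratio is at least $ce^S$. Lemma~\ref{lem:sum}, with constant $\xi_i$, now gives
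\[
\sum_\tau\min\{\mu(a,\tau),\mu(a^+,\tau)\}\ge cw_a .
\]
Hence $w_{a^+}\ge cw_a$. Iterating from the most likely spin gives $w_z\ge c$, which proves (ii).

For a function $\phi$ of $\sigma_r$, the last display and \eqref{eq:overlap} give $w_a(\phi(a)-\phi(a^+))^2\le C\cE_r(\phi)$. Summing along the path from $a$ to $z$ and using (ii), we get
\[
\Var(\phi)\le\sum_aw_a(\phi(a)-\phi(z))^2\le C\cE_r(\phi).
\]
Since $\Var(\E[\phi\mid\sigma_{V\setminus r}])=\Var(\phi)-\cE_r(\phi)$, this proves (iii).
\end{proof}

\section{Variance Factorization and Non-Reconstruction}\label{sec:linear}

In this section we prove Theorem~\ref{thm:main}(c). By part (a), we may assume throughout that the system is not bistable. For a planted tree, $z$ and $a\mapsto a^+$ are given by Lemma~\ref{lem:escape} at the root, and $\xi$ is the configuration on level $\ell$.

There are two ingredients. The first converts non-reconstruction from total variation to $L^2$. This takes some work, because marginals can be exponentially small in the degree.

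\begin{lemma}\label{lem:L2}
There are $C,\theta_0>0$ such that, for every planted tree, every $\ell\ge2$ and every function $F$ of $\xi$,
\[
\Var(\E[F\mid\sigma_r])\le C\,R(\ell)^{\theta_0}\,\Var(F).
\]
\end{lemma}

The second replaces the usual comparison between blocks and single sites. Write $\cE_{<\ell}(f)$ for the sum of $\cE_v(f)$ over the vertices of depth less than $\ell$.

\begin{lemma}\label{lem:frozen}
For every $\ell\ge1$ and $\eps>0$ there is a $K$ such that, for every planted tree and every function $f$ of levels $0,\dots,\ell$,
\[
\big\|\E\big[f-\E[f\mid\xi]\ \big|\ \sigma_r\big]\big\|^2\le K\,\cE_{<\ell}(f)+\eps\|f\|^2 .
\]
\end{lemma}

We prove the theorem from these lemmas, and prove the lemmas afterwards.

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Assume uniform non-reconstruction. Choose $\ell\ge2$ so that $CR(\ell)^{\theta_0}\le\eps:=1/(8\ell+8)$. On a planted tree, put $g=\Pi_\ell f-\E f$. Apply Lemma~\ref{lem:frozen} to $g$ and Lemma~\ref{lem:L2} to $\E[g\mid\xi]$. The operator $\Pi_\ell$ commutes with the resampling of any vertex of depth less than $\ell$, so $\cE_{<\ell}(g)\le\cE_{<\ell}(f)$. Together with \eqref{eq:levels}, this gives
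\[
\Gamma_r(f)=\|\E[g\mid\sigma_r]\|^2\le2K\cE_{<\ell}(f)+4\eps\sum_{\mathrm{depth}(u)\le\ell}\Gamma_u(f).
\]
Now take any tree and root it. Apply this bound to each $T_v$, average over the spins outside $T_v$, and sum over $v$. We obtain
\[
\sum_v\Gamma_v(f)\le2K\ell\sum_v\cE_v(f)+\frac12\sum_v\Gamma_v(f).
\]
By \eqref{eq:levels}, the tensorization constant is at most $4K\ell$.

Conversely, assume that every tree has tensorization constant at most $K_0$. Let $F$ be a function of level $\ell$ of a rooted tree. For $k\le\ell$ put $F^k=\Pi_kF$, which depends only on level $k$.

Fix $k<\ell$ and condition on the levels above $k$. The subtrees $T_v$ with $v$ in level $k$ are then independent planted trees, and we take Hoeffding decompositions over them. The component $F^k_S$ arises from $F^{k+1}_S$ by conditioning on $\sigma_v$ in each coordinate $v\in S$. In that coordinate, $F^{k+1}_S$ is a mean-zero function of the children of $v$. Hence $\|F^k_S\|\le\rho^{|S|}\|F^{k+1}_S\|$ by Lemma~\ref{lem:escape}(iii). Since $\rho^{-2|S|}-1\ge|S|(\rho^{-2}-1)$, it follows that
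\[
|S|\,\|F^k_S\|^2\le\frac{\rho^2}{1-\rho^2}\big(\|F^{k+1}_S\|^2-\|F^k_S\|^2\big).
\]
Sum over $S$ and average over the conditioning. Since $\cE_v(F^k)\le\E[\Var(F^k\mid\sigma_{V\setminus T_v})]$, we get
\[
\Var(F^k)\le K_0\sum_{\mathrm{depth}(v)=k}\cE_v(F^k)\le K_1\big(\Var(F^{k+1})-\Var(F^k)\big),\qquad K_1=\frac{K_0\rho^2}{1-\rho^2}.
\]
Iterating shows that $\sigma_r$ and $\xi$ have maximal correlation at most $(K_1/(1+K_1))^{\ell/2}$. This quantity bounds $\E|p_a-w_a|$ for every $a$, so $R(\ell)$ decays exponentially.
\end{proof}

\subsection{Rare Spins}

We next show that if $a$ is much less likely than $a^+$, then even a boundary generated from $a$ points towards $a^+$.

\begin{lemma}\label{lem:tilt}
There are $t,\theta\in(0,1]$ and $C$ such that the following holds for every planted tree and every $\ell\ge2$. If $a\ne z$, $w_a>0$ and $b=a^+$, then
\[
\E_a\big[(L_a/L_b)^t\big]\le C\,(w_a/w_b)^\theta .
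\]
\end{lemma}

\begin{proof}
Fix a child $u$ of the root. Let $\nu$ be the law of its branch under $\PP_b$, and let $\xi_u$ be the part of $\xi$ in this branch. Define
\[
h_u=A_{a\sigma_u}/A_{b\sigma_u},\qquad\bar h_u=\nu(h_u),\qquad H_u=\nu(h_u\mid\xi_u),\qquad V_u=\Var_\nu(h_u).
\]
The values of $h_u$ lie in $\{0\}\cup[c,C]$. Lemma~\ref{lem:escape}(i),(ii), applied to the branch, gives $\bar h_u\ge c$. Under $\PP_a$ the branch has density $h_u/\bar h_u$ with respect to $\nu$, and $X_u=-\log h_u$ is bounded. The activities and the pin at the root contribute a factor $\kappa\in[c,C]$ for which
\begin{equation}\label{eq:ratio}
L_a/L_b=\kappa\prod_uH_u,\qquad w_a/w_b=\kappa\prod_u\bar h_u .
\end{equation}

Let $t\in(0,1]$; the constants in this paragraph do not depend on $t$. Since $\ell\ge2$, Lemma~\ref{lem:escape}(iii) gives $\nu((h_u-H_u)^2)\ge(1-\rho^2)V_u$. The function $x^{1+t}$ has second derivative at least $ct$ on $(0,C]$. Hence $\nu(H_u^{1+t})\le\nu(h_u^{1+t})-ctV_u$. Dividing by $\bar h_u$ and taking logarithms,
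\[
\log\E_aH_u^t\le\log\E_ae^{-tX_u}-ctV_u\le-t\,\E_aX_u+Ct^2\Var_a(X_u)-ctV_u .
\]
Moreover $\Var_a(X_u)\le\E_a(\log h_u-\log\bar h_u)^2\le CV_u$.

Fix $t$ small. Put $D=\sum_u\E_aX_u$, which is nonnegative by Lemma~\ref{lem:escape}(iv). By \eqref{eq:ratio} and independence,
\[
\log\E_a[(L_a/L_b)^t]\le C-c\Big(D+\sum_uV_u\Big).
\]
On the other hand, $-\log\bar h_u=\E_aX_u+\E_a\log(h_u/\bar h_u)\le\E_aX_u+V_u/\bar h_u^2$. Therefore $\log(w_b/w_a)\le C+C(D+\sum_uV_u)$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:L2}]
We first show that there is an $s\in(0,1]$ such that
\begin{equation}\label{eq:rare}
\E_a[p_a]=w_a^{-1}\sum_\xi L_a^2/L\le Cw_a^s\qquad\text{for all }a .
\end{equation}
This holds for $z$, since $w_z\ge c$. Suppose that it holds for $b=a^+$ with exponent $s$, and put $M=w_a^{-s/8}$. If $w_b>Mw_a$, we use $p_a\le(L_a/L_b)^t$, and Lemma~\ref{lem:tilt} gives $\E_a[p_a]\le CM^{-\theta}$. If $w_b\le Mw_a$, we split according to whether $L_a>ML_b$. Lemma~\ref{lem:tilt} and $w_a\le Cw_b$ give
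\[
\E_a[p_a]\le\PP_a(L_a>ML_b)+w_a^{-1}M^2\sum_\xi L_b^2/L\le CM^{-t}+CM^4w_a^s .
\]
In both cases \eqref{eq:rare} holds for $a$ with a smaller exponent. Fewer than $|Q|$ such steps are needed.

Let $m$ be the root marginal with the pin removed. Lemma~\ref{lem:escape}(i),(ii) gives $w_a\le Cm_a$. The law $P_a$ of $\xi$ given $\sigma_r=a$ does not depend on the pin. Hence
\[
\frac12\sum_a\E|p_a-w_a|=\sum_aw_a\Big\|P_a-\sum_bw_bP_b\Big\|_{\rm TV}\le2\sum_aw_a\Big\|P_a-\sum_bm_bP_b\Big\|_{\rm TV}\le CR(\ell).
\]
Together with \eqref{eq:rare}, this gives $\Var(p_a)/w_a\le C\min\{w_a^s,R(\ell)/w_a\}\le CR(\ell)^{s/(1+s)}$. Finally,
\[
\Var(\E[F\mid\sigma_r])=\sum_a\frac{\mathrm{Cov}(F,p_a)^2}{w_a}\le\Var(F)\sum_a\frac{\Var(p_a)}{w_a}.\qedhere
\]
\end{proof}

\subsection{Relaxation of the Root under a Typical Boundary}

\begin{proof}[Proof of Lemma~\ref{lem:frozen}]
We use induction on $\ell$. For $\ell=1$ we have $\|f-\E[f\mid\xi]\|^2=\cE_r(f)$. Let $\ell\ge2$, and assume the lemma for $\ell-1$.

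\medskip\noindent\emph{Step 1: the inductive hypothesis tensorizes.}
Fix a root spin $x$. In this step all expectations, norms and local variances refer to $\PP_x$, which is a product of planted trees. Let $(\eps,K)$ be valid for $\ell-1$. We claim that every function $F$ of levels $1,\dots,\ell$ satisfies
\begin{equation}\label{eq:tensor}
\big\|\E_x\big[F-\E_x[F\mid\xi]\ \big|\ \text{level }1\big]\big\|^2\le\frac{K}{1-\rho}\,\cE_{<\ell}(F)+\frac{\eps}{(1-\rho)^2}\|F\|^2 .
\end{equation}
Within the $i$th branch, let $J_i$ be the conditional expectation given its root, and let $Z_i$ be the conditional expectation given its part of $\xi$. By Lemma~\ref{lem:escape}(iii), $J_iZ_i$ has norm at most $\rho$ on functions with mean zero in that branch.

The operator on the left of \eqref{eq:tensor} is $\prod_iJ_i-\prod_iJ_iZ_i$. Both sides of \eqref{eq:tensor} are additive over Hoeffding components, so we may assume that $F=F_S$ with $S=\{1,\dots,k\}$. Telescoping gives
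\[
\Big\|\Big(\prod_{i\le k}J_i-\prod_{i\le k}J_iZ_i\Big)F\Big\|\le\sum_{j\le k}\Big\|\prod_{i<j}J_iZ_i\prod_{j<i\le k}J_i\ J_j(I-Z_j)F\Big\|\le\sum_{j\le k}\rho^{j-1}\|J_j(I-Z_j)F\| .
\]
By the Cauchy--Schwarz inequality, the square of the last sum is at most $(1-\rho)^{-1}\sum_j\rho^{j-1}\|J_j(I-Z_j)F\|^2$. Applying the inductive hypothesis in branch $j$, with the other branches fixed, proves \eqref{eq:tensor}.

\medskip\noindent\emph{Step 2: reduction to a limit.}
Suppose that the lemma fails for $\ell$ and some $\eps$. Replacing $f$ by $f-\E[f\mid\xi]$ preserves $\cE_{<\ell}(f)$ and does not increase $\|f\|$. So there is a sequence of planted trees and functions with
\[
\|f\|\le1,\qquad\E[f\mid\xi]=0,\qquad\cE_{<\ell}(f)\to0,
\]
along which $\|\E[f\mid\sigma_r]\|$ is bounded away from $0$. We pass to a subsequence on which $z$, the map $a\mapsto a^+$ and the set $\{a:w_a>0\}$ are constant. All limits below are along this subsequence. Put
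\[
f_a=f(a,\cdot),\qquad g_a=\E_a[f\mid\xi],\qquad y_a=w_a^{-1/2}\sum_\xi L_a|g_a| ,
\]
with $g_a=0$ where $L_a=0$. Then $\sum_\xi L_ag_a^2\le1$ and $\|\E[f\mid\sigma_r]\|^2\le\sum_ay_a^2$. We reach a contradiction by showing that $y_a\to0$ for every $a$.

\medskip\noindent\emph{Step 3: comparing $a$ with $a^+$.}
Let $a\ne z$ and $b=a^+$. Consider the measure $\pi(\tau)=\min\{\mu(a,\tau),\mu(b,\tau)\}$, and write $\pi(\xi)$ for its marginal on level $\ell$. Its total mass is at most $w_a$, and $\pi(\xi)\le\min\{L_a,L_b\}$. We claim that
\begin{equation}\label{eq:gagb}
\sum_\xi\pi(\xi)\,|g_a-g_b|=o(\sqrt{w_a}).
\end{equation}
By \eqref{eq:overlap} and the Cauchy--Schwarz inequality, $\sum_\tau\pi(\tau)|f_a-f_b|\le\sqrt{2w_a\cE_r(f)}=o(\sqrt{w_a})$.

Let $\chi(\xi)$ be the sign of $g_a-g_b$, and let $x\in\{a,b\}$. We can write $\pi(\tau)=\mu(x,\tau)\psi_x(\tau)$, where $\psi_x\in[0,1]$ depends only on level $1$. Then $w_x\E_x\psi_x^2\le w_a$. Put $F=\chi f_x$, so that $\chi\,(f_x-g_x)=F-\E_x[F\mid\xi]$. It follows that
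\[
\Big|\sum_\tau\pi(\tau)\,\chi\,(f_x-g_x)\Big|^2\le w_a\cdot w_x\,\E_x\Big[\E_x\big[F-\E_x[F\mid\xi]\ \big|\ \text{level }1\big]^2\Big].
\]
Multiplication by $\chi$ increases neither the norm nor any local variance at depth less than $\ell$. By \eqref{eq:tensor}, the right side is thus at most $w_a(1-\rho)^{-2}(K\cE_{<\ell}(f)+\eps)$. Here $\eps>0$ is arbitrary and $K$ depends only on $\eps$ and $\ell$, so this is $o(w_a)$. Writing $g_a-g_b=(g_a-f_a)+(f_a-f_b)+(f_b-g_b)$ proves \eqref{eq:gagb}.

We also need $\pi$ to cover most of $L_a$. Put $S=\sum_{u\sim r}\log(A_{b\sigma_u}/A_{a\sigma_u})$. Then $\pi(\xi)/L_a(\xi)\ge c\,\E_a[\min\{1,e^S\}\mid\xi]$. The hypotheses of Lemma~\ref{lem:sum} hold under $\PP_a$, by Lemma~\ref{lem:escape}(iv) at the root and Lemma~\ref{lem:escape}(iii) in each branch. Hence for each $\eps>0$ there is a $\delta>0$, the same for all trees, such that
\begin{equation}\label{eq:cover}
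\PP_a\big(\pi(\xi)<\delta L_a(\xi)\big)\le\eps .
\end{equation}

\medskip\noindent\emph{Step 4: the spin $z$.}
We regard $L_a$ as a measure on values of $\xi$, and claim that $L_a(|g_a-g_z|>\eta)\to0$ for all $a$ and all $\eta>0$. This is trivial for $z$. Suppose that it holds for $b=a^+$. Then \eqref{eq:gagb} and $\pi\le L_b$ give $\pi(|g_a-g_z|>\eta)\to0$. By \eqref{eq:cover}, every event $U$ has $L_a(U)\le\eps+\pi(U)/\delta$. The claim for $a$ follows.

Thus $G=\E[f\mid\sigma_r,\xi]$ satisfies $G-g_z(\xi)\to0$ in probability. Let $G'$ be a conditionally independent copy of $G$ given $\xi$. Then $G-G'$ tends to $0$ in probability and is bounded in $L^2$, so it tends to $0$ in $L^1$. Since $\E[G'\mid\xi]=0$, Jensen's inequality gives $\E|G|\le\E|G-G'|\to0$. As $w_z\ge c$, we conclude that $y_z\to0$.

\medskip\noindent\emph{Step 5: the other spins.}
Let $b=a^+$, and suppose that $y_b\to0$. By \eqref{eq:cover}, the Cauchy--Schwarz inequality and \eqref{eq:gagb},
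\[
y_a\le\sqrt\eps+\delta^{-1}\big(o(1)+u\big),\qquad\text{where }u=w_a^{-1/2}\sum_\xi\pi(\xi)|g_b| .
\]
From $\pi\le L_b$ we get $u\le(w_b/w_a)^{1/2}y_b$. We also have $\pi(\xi)^2/L_b\le L_a\min\{1,L_a/L_b\}\le L_a(L_a/L_b)^t$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:tilt} therefore give $u\le C(w_a/w_b)^{\theta/2}$. The two bounds together give $u\le Cy_b^{\theta/(1+\theta)}\to0$. Since $\eps$ is arbitrary, $y_a\to0$. Every spin leads to $z$, so this completes the induction.
\end{proof}

\section{Undecidability}\label{sec:undec}

In this section we prove Theorem~\ref{thm:undec}. We use Matiyasevich's theorem~\cite{Mat} that no algorithm decides whether a multivariate integer polynomial $P$ has an integer zero. Encoding $P$ in products of matrices is a standard idea; see Bell, Halava, Harju, Karhum\"aki and Potapov~\cite{BHHKP}.

Our trees carry no labels, so the number of children of a vertex will select the matrix applied there. We must also make sure that trees which encode no product are harmless. The next lemma does both. In this section $\|\cdot\|$ is the Euclidean norm.

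\begin{lemma}\label{lem:encode}
From $P$ one can compute a finite spanning set $Y$ of rational vectors of norm at most $1$, a positive integer $K$, and rational measures $X_0,\dots,X_m$ on $Y$ with full support, with the following property. For $d\ge0$ put
\[
\nu_d=\sum_{j=0}^mK^{-(d-j)^2}X_j,\qquad\Psi_d(z_1,\dots,z_d)=\sum_{y\in Y}\nu_d(y)\,y\prod_{i=1}^d(1+\ip{y}{z_i}),\qquad\hat\alpha=\sum_{y\in Y}\nu_1(y)\,y .
\]
Suppose that each rooted tree $T$ is assigned a vector $z_T$ which is a positive multiple of $\Psi_d(z_{T_1},\dots,z_{T_d})$, where $T_1,\dots,T_d$ are the branches at its root. Then $\ip{\hat\alpha}{z_T}<0$ for some $T$ if and only if $P$ has an integer zero.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:undec}]
We set $A_{ab}=t_at_bB_{ab}$ and $\lambda_a=\omega_a/t_a$, with three kinds of spins.
\begin{itemize}
\item The \emph{computing} spins are the pairs $(y,j)\in Y\times\{0,\dots,m\}$, with $t=\eta K^{2j}$ and $\omega=\eta K^{-j^2}X_j(y)$. The rational $\eta>0$ is so small that these $t$ are at most $1/4$ and these $\omega$ sum to at most $1/4$.
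\item There are two \emph{neutral} spins. Spin $0$ has $t=2$ and $\omega=1$. Spin $0'$ has $t=1/2$ and $\omega=4-2\eps$, where $\eps=\eta^2K\nu_1(Y)\le1/16$ is the sum of $\omega t$ over the computing spins.
\item There are $32$ \emph{alarm} spins, each with $t=1$ and $\omega=1/32$.
\end{itemize}
Between computing spins $(y,j)$ and $(y',j')$ we put $B=1+\ip{y}{y'}$. Between alarm spins we put $B_{ab}=32\cdot\mathbf 1\{a=b\}$. All other entries of $B$ are $1$. The rows of $A$ are distinct. Row $0$ is positive, so the dynamics is irreducible on every tree.

For a rooted tree $T$, define a probability vector by $m_T(a)\propto t_a\,\mu(\sigma_r=a)$. If the root has $d$ children, then
\[
m_T(a)\propto\omega_at_a^d\prod_{i=1}^d(Bm_{T_i})_a .
\]
Let $z_T=\sum_{y,j}m_T(y,j)\,y$, and let $W_T$ be the total mass of the alarm spins under $m_T$. By symmetry the alarm spins have equal mass. Hence $(Bm_T)_a=1$ for neutral and alarm spins, and $(Bm_T)_{(y,j)}=1+\ip{y}{z_T}\ge0$. We also have $\sum_j\omega_{(y,j)}t_{(y,j)}^d=\eta^{d+1}K^{d^2}\nu_d(y)$. So the vectors $z_T$ satisfy the hypothesis of Lemma~\ref{lem:encode}, and
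\[
\frac1{W_T}=2^d+(4-2\eps)2^{-d}+1+\eta^{d+1}K^{d^2}\sum_y\nu_d(y)\prod_{i=1}^d(1+\ip{y}{z_{T_i}}).
\]
For $d\ne1$ this is at least $5$. For $d=1$ it equals $5+\eta^2K\ip{\hat\alpha}{z_{T_1}}$. Thus some tree has $W_T>1/5$ if and only if $P$ has an integer zero.

Row $0$ dominates the rows of $0'$ and of the computing spins entrywise, so those spins are never traps. For an alarm spin $a$, the $i$th child has spin $a$ with $\PP_a$-probability $W_{T_i}$. Hence
\[
D_T(a,0)=\sum_{i=1}^d(1-5W_{T_i})\log2 .
\]
If this is negative, then $a$ is a trap. Indeed, its drift to another alarm spin is $-\infty$, and its drift to a neutral or computing spin is at most $D_T(a,0)$.

If $P$ has an integer zero, take a root with a single branch $T_1$ such that $W_{T_1}>1/5$. All $32$ alarm spins are then traps, so $\Trelax(n)\ge e^{\Omega(n)}$. If $P$ has no integer zero, then only spin $0$ can be a trap, and the system is not bistable. By Theorem~\ref{thm:main}(c), it remains to check uniform non-reconstruction.

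Consider a vertex with $d\ge1$ children, given the spin of its parent. In its conditional law, spin $0$ has unnormalized weight $2^d$. The alarm spins have total weight $1$, and the computing spins have total weight at most $2\sum\omega(2t)^d\le1/2$. So the vertex is non-neutral with probability at most $\frac32\,2^{-d}\le\frac3{4d}$. For the root, the same computation gives $\frac3{2d}$.

Sample two configurations from the top down, with root spins $a$ and $0$. At each vertex use one common uniform variable to decide neutrality in both. Below a vertex that is neutral in both samples the two laws agree, and we couple them identically. A disagreement at level $\ell$ then requires a path from the root, none of whose $\ell-1$ interior vertices is neutral in both samples. The expected number of such paths is at most $d\,(3/4)^{\ell-1}$, where $d$ is the degree of the root. There is no disagreement below the root if $a$ is neutral. Averaging over $a$ gives $R(\ell)\le2\cdot\frac32\,(3/4)^{\ell-1}$, as required.
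\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:encode}]
\emph{Step 1: positive definite matrices.}
The integer matrices $G_1=\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$, $G_2=\left(\begin{smallmatrix}1&1\\1&2\end{smallmatrix}\right)$ and their inverses are positive definite. We have $G_1G_2G_1^{-1}G_2^{-1}=-(I+N)$, where $N=\left(\begin{smallmatrix}6&-6\\6&-6\end{smallmatrix}\right)$ and $N^2=0$. So the lower left entry of a word in these four matrices is an integer, and it can be $1$ or any multiple of $12$. The sums of twelve such entries are therefore exactly the integers.

Consider block diagonal matrices with twelve $2\times2$ blocks for each variable of $P$. As generators, take those with one block in $\{G_1^{\pm1},G_2^{\pm1}\}$ and identity blocks elsewhere; say there are $k$ of them. Substituting sums of twelve entries into $P^2-1$ gives a polynomial in the entries of a product $G_w$ of generators. It is negative for some word $w$ if and only if $P$ has an integer zero.

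This polynomial is a linear function of $\bigoplus_jG_w^{\otimes j}$, with $j$ running from $0$ to its degree. Any linear function of a matrix $M$ has the form $\ip{\alpha}{(M\otimes I)\beta}$. So the polynomial equals $\ip{\alpha}{S_w\beta}$, where $S_w$ is the corresponding product of rational positive definite matrices $S_1,\dots,S_k$.

We make three adjustments. We rescale the $S_i$ to have norm at most $1$, which preserves signs. We append a coordinate on which $S_i=1$, $\alpha=-1$ and $\beta=1$. Finally we scale $\alpha$ down, and $\beta$ up by the same factor, until $\|\alpha\|\le1$. Now
\begin{equation}\label{eq:word}
1+\ip{\alpha}{S_w\beta}<0\text{ for some word }w\quad\Longleftrightarrow\quad P\text{ has an integer zero}.
\end{equation}

\medskip\noindent\emph{Step 2: a cone.}
Add one more coordinate, and write $z=(x,s)$. Put $e=(0,1)$, $\hat\alpha=(\alpha,1)$, $\hat\beta=(\beta,1)$ and $\hat S_i=S_i\oplus1$. Let $\cL=\{(x,s):\|x\|\le s\}$. Let $\cK$ be the convex cone generated by $\cL$ and all the vectors $\hat S_w\hat\beta$, the empty word included.

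Then $\hat\alpha\in\cL$ and $\hat S_i\cK\subseteq\cK$. Every $z=(x,s)\in\cK$ has $\|z\|\le Ms$, where $M=2+\|\beta\|$. If $P$ has no integer zero, then $\ip{\hat\alpha}{z}\ge0$ on $\cK$, by \eqref{eq:word} and because $\|\alpha\|\le1$.

\medskip\noindent\emph{Step 3: the measures.}
Let $m=k+3$. For $d<m$ we prescribe $b_d=\sum_y\nu_d(y)y$ and $\Sigma_d=\sum_y\nu_d(y)yy^T$ as follows.
\[
\begin{array}{c|cccc}
d&0&1&2&i+2\quad(1\le i\le k)\\\hline
b_d&0&\hat\alpha&\hat\beta&0\\
\Sigma_d&2I&2I&2I&2\hat S_i
\end{array}
\]
Let $Y_0$ be the set of nonzero integer vectors in a large cube centered at $0$. Each $\Sigma_d-ee^T$ is positive definite. For a large enough cube, it therefore lies in the interior of the cone generated by $\{yy^T:y\in Y_0\}$. So it equals $\sum_{y\in Y_0}u_d(y)yy^T$ with rational weights $u_d(y)=u_d(-y)>0$. Choose $g_d$ with $\sum_{y\in Y_0}\ip{g_d}{y}y=b_d-e$.

For a small rational $\delta>0$, put $Y=\{e\}\cup\delta Y_0$. For $d<m$ define
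\[
\nu_d(e)=1,\qquad\nu_d(\delta y)=\delta^{-2}u_d(y)+\delta^{-1}\ip{g_d}{y}\quad(y\in Y_0).
\]
These weights are positive, and they have the prescribed moments because $Y_0=-Y_0$. Also put $\nu_m(e)=2$ and $\nu_m(\delta y)=1/|Y_0|$.

Define $X_0,\dots,X_m$ by the linear system $\nu_d=\sum_jK^{-(d-j)^2}X_j$ for $0\le d\le m$. As $K\to\infty$ we have $X_j\to\nu_j$, and $K^{(d-m)^2}\nu_d\to\nu_m$ uniformly in $d\ge m$. Fix $K$ so large that all weights $X_j(y)$ are positive and
\begin{equation}\label{eq:heavy}
\nu_d(e)\ge\nu_d(Y\setminus\{e\})\qquad\text{for all }d\ge m .
\end{equation}

\medskip\noindent\emph{Step 4: correctness.}
We claim that, if $\delta$ was chosen small enough, then $\Psi_d$ maps $\cK^d$ into $\cK$ for every $d$. Let $z_i=(x_i,s_i)\in\cK$.

For $d<m$, expand the product in $\Psi_d$ over subsets $U\subseteq\{1,\dots,d\}$. The empty set contributes $b_d\in\cK$, and $\{i\}$ contributes $\Sigma_dz_i\in\cK$. If $|U|\ge2$, then each vector of $\delta Y_0$ brings at least three factors of $\delta$ against a weight of $O(\delta^{-2})$. So $U$ contributes $(e+O(\delta))\prod_{i\in U}s_i$, with an error bound that does not depend on the $z_i$. This lies in $\cL$.

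For $d\ge m$, we may assume that the vectors of $\delta Y_0$ have norm at most $1/M\le1/2$. Then $|1+\ip{y}{z_i}|\le1+s_i$ for all $y\in Y$. By \eqref{eq:heavy}, $\Psi_d$ is a positive multiple of $e+e'$ with $\|e'\|\le1/2$. This also lies in $\cL$, and the claim follows.

By induction, $z_T\in\cK$ for all $T$. If $P$ has no integer zero, then $\ip{\hat\alpha}{z_T}\ge0$ for all $T$.

For the converse, a single vertex has $z_T=0$. A root with two leaf children has a positive multiple of $\hat\beta$. A root with $i+1$ leaf children and one further branch, whose vector is $z$, has a positive multiple of $\hat S_iz$. So every $\hat S_w\hat\beta$ occurs up to a positive factor. If $P$ has an integer zero, then \eqref{eq:word} gives a tree with $\ip{\hat\alpha}{z_T}<0$.

The cube and the weights $u_d$ can be found by linear programming, and the conditions on $\delta$ and $K$ are explicit. So the construction is computable.
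\end{proof}

\section{Proofs of the Corollaries}\label{sec:cor}

\begin{proof}[Proof of Corollary~\ref{cor:two}]
Call the spins $0$ and $1$. If $\beta=\gamma=1$, then $\mu$ is a product measure. Otherwise the rows are distinct, and by Theorem~\ref{thm:main} it suffices to decide bistability. A branch whose root marginal has ratio $x=m(1)/m(0)$ contributes
\begin{equation}\label{eq:twodrift}
\frac{x\log\gamma-\beta\log\beta}{\beta+x}\ \text{ to }D_T(0,1),\qquad\frac{\log\beta-x\gamma\log\gamma}{1+\gamma x}\ \text{ to }D_T(1,0),
\end{equation}
where $0\log0=0$.

If $\min\{\beta,\gamma\}\le1\le\max\{\beta,\gamma\}$, then one row of $A$ dominates the other. The dominated spin is never a trap.

Let $\beta,\gamma>1$. A single edge has $x=\lambda$, so it has two traps when $\lambda$ lies in the stated interval. Suppose that $\lambda\le\log\beta/(\gamma\log\gamma)$. If all branches have ratio at most $\lambda$, then $D_T(1,0)\ge0$. By \eqref{eq:phi}, the ratio at the root is then $\lambda e^{\Phi(1)-\Phi(0)}\le\lambda$. By induction this holds for all trees, so $1$ is never a trap. The case $\lambda\ge\beta\log\beta/\log\gamma$ follows by exchanging the spins.

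Let $\beta,\gamma<1$, and suppose that the system is not bistable. We first show that all rooted trees have the same trap. The rows are not proportional, so the proof of \eqref{eq:phi} gives $D_T(0,1)+D_T(1,0)<0$ for all $T$. Suppose that $T$ has trap $0$ and $T'$ has trap $1$. Then all drifts are finite, and some convex combination $D$ of $D_T$ and $D_{T'}$ has $D(0,1)=D(1,0)<0$. Drifts add when roots are identified. Gluing copies of $T$ and $T'$ in a nearby rational proportion thus gives two traps, which we have excluded.

So we may assume that the trap is always $0$. By \eqref{eq:phi} for a single edge, the ratio at the center of a star tends to $0$ as the star grows. Take a large star as the only branch of $T$. Then \eqref{eq:twodrift} gives $D_T(1,0)<0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ising}]
Here $\beta=\gamma=e^{2J}$ and $\lambda=e^{2h}$. By the previous proof, the system is bistable exactly when $|h|<J$. By symmetry, it remains to prove uniform non-reconstruction for $h>0$.

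Let $H_v$ be the log-odds of spin $+1$ at $v$ in the Gibbs distribution on $T_v$. Then
\[
H_v=2h+\sum_{u\text{ child of }v}\varphi(H_u),\qquad\varphi(H)=\log\frac{\beta e^H+1}{e^H+\beta},\qquad\varphi'(H)=\frac{\beta^2-1}{\beta^2+1+2\beta\cosh H}.
\]
In particular $H_v\ge2h$. On $[0,\infty)$ the function $\varphi$ is increasing and strictly concave, with $\varphi(0)=0$. Also $H\varphi'(H)\to0$ as $H\to\infty$. Hence $\kappa=\sup_{H\ge2h}H\varphi'(H)/\varphi(H)<1$, and
\[
\sum_{u\text{ child of }v}\varphi'(H_u)H_u\le\kappa H_v .
\]
Couple the two root conditions monotonically from the top down. A disagreement passes to a child $u$ with probability $\varphi'(H_u)$. By the last display, the expected number of disagreements at level $\ell$ is at most $\kappa^\ell H_r/(2h)$. The root has spin $-1$ with probability at most $e^{-H_r}$. Therefore $R(\ell)\le\sup_{H>0}He^{-H}\kappa^\ell/h\le\kappa^\ell/h$.
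\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:H}]
The drift from $a$ to $b$ is $0$ if the neighborhood of $a$ in $H$ is contained in that of $b$, and is $-\infty$ otherwise. After equal rows are merged, the traps of any tree are the spins with maximal neighborhoods. The neighborhoods cover $Q$, so there is a unique trap if and only if some neighborhood is all of $Q$. Theorem~\ref{thm:main}(a),(b) gives the dichotomy.

Now let spin $0$ be adjacent to all spins, with $\kappa=\sum_{a\ne0}\lambda_a/\lambda_0<1$. On a planted tree, $\mu(a,\tau)\le(\lambda_a/\lambda_0)\mu(0,\tau)$. Put $f_a=f(a,\cdot)$ and $F=\E_0[f\mid\text{level }1]$. Then
\[
\Gamma_r(f)\le\sum_{a\ne0}w_a(\E_af-\E_0f)^2,\qquad\E_af-\E_0f=\E_a[f_a-f_0]+\E_a[F-\E_0F].
\]
By \eqref{eq:overlap}, $w_a\E_a[(f_a-f_0)^2]\le2\cE_r(f)$. We also have
\[
\sum_{a\ne0}w_a\E_a[(F-\E_0F)^2]\le\kappa\,w_0\Var_0(F)\le\kappa\|\Pi_1f-\Pi_0f\|^2\le\kappa\sum_{u\sim r}\Gamma_u(f).
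\]
Fix $\kappa'\in(\kappa,1)$. These bounds give $\Gamma_r(f)\le C\cE_r(f)+\kappa'\sum_{u\sim r}\Gamma_u(f)$. Apply this to every $T_v$, average over the spins outside $T_v$, and sum over $v$. By \eqref{eq:levels}, the tensorization constant is at most $C/(1-\kappa')$.
\end{proof}

\end{document}
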